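\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Buying Data at Posted Prices:\\ A Telescoping Proof that SingleMindedQuery is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SingleMindedQuery (SMQ) mechanism of Zhang, Beltran and Liu buys private data by making one take-it-or-leave-it offer to each data owner. Their main theorem says that no incentive compatible, individually rational and budget feasible mechanism purchases more privacy in expectation. We give a short, self-contained proof. Its core is one telescoping sum of incentive constraints, taken at equally spaced quantiles. It needs no payment formula, virtual-surplus identity, ironing or Karush--Kuhn--Tucker theorem. One hypothesis has to be corrected: the original paper states one regularity condition and uses another. We prove the theorem under the condition that is used and refute it under the one that is stated. For an arbitrary density, we determine exactly when its conclusion holds.
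\end{abstract}

\section{Introduction}
A data broker who wants to compute a statistic from personal records must first pay for access to them. Since \citet{gr}, this purchase has been studied as an auction in which the data owners' costs are hidden from the broker. \citet{zbl} consider \emph{single-minded} owners. Such an owner announces a privacy requirement and, provided it is met, will sell her record for any payment that covers her private valuation. The broker has a budget, and tries to maximise the expected sum of the privacy parameters of the records bought.

The broker could let the owners compete, making each owner's allocation and payment depend on all the bids. SMQ instead fixes one price per owner in advance. Theorem~1 of \citet{zbl} asserts that nothing is lost by doing so. The difficulty in proving it lies in the comparison with \emph{all} other mechanisms.

{\bf Contribution.} We make this comparison with a single sum. Place $N$ valuations at equally spaced quantiles, and write down the constraint that the $k$th does not gain by imitating the next. With weights $k/N$, these constraints telescope to the required bound (Lemma~\ref{lem:key}). Adding the bounds over the owners proves the theorem. Apart from elementary facts about expectations and continuous or differentiable functions, no outside result is used.

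The statement itself needs a correction. \citet{zbl} assume that the hazard rate $f/(1-F)$ is non-decreasing, whereas their proof uses that $v+F(v)/f(v)$ is increasing. The first condition does not imply the second, and the theorem is false under the first alone (Proposition~\ref{prop:mhr}). We prove it under the second, without requiring strict monotonicity. No true case is lost: our sufficient condition for optimality holds for every density, and with two or more owners it is also necessary (Proposition~\ref{prop:exact}, which also settles the case of one owner).

{\bf Related work.} The proof of \citet{zbl} substitutes threshold rules into the broker's problem, shows that the resulting programme is convex after a change of variables, and applies the Karush--Kuhn--Tucker theorem. It thus compares threshold rules only with one another. That such rules are optimal among all mechanisms is due to \citet{eg}.

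The simplest earlier proof we know is that of \citet[Section~3, Corollary~8]{bh}. They import two theorems: the characterisation of implementable allocations \citep{my}, and the identity between expected payment and expected virtual cost \citep{ms}. The latter rests on an integral formula for payments and an exchange of integrals. They then show that a posted price is the cheapest way to buy with a given probability, and optimise over these probabilities. Irregular distributions are treated separately. The recent extension to other objectives by \citet{egkt} also works through virtual costs. Lemma~\ref{lem:key} replaces both imported theorems and the cheapest-price step, and it does not depend on regularity.

The ingredients of our proof are classical. Lemma~\ref{lem:key} is the procurement form of the optimality of a posted price against one agent \citep{my,rz}. Summing adjacent incentive constraints is standard for finitely many types; see \citet{el}, or \citet[Lemma~D.8]{llw} for a close recent instance. The use of quantiles goes back to \citet{br}, and the multiplier argument to \citet{ev}. What we add is the arrangement. The finite sum is applied directly to the given continuous mechanism, on a grid that makes it a plain average, so the mechanism's payments never have to be determined.

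\section{Preliminaries}
{\bf Procurement mechanism.} There are one broker and $n$ data owners $s_1,\dots,s_n$. We assume (A1) throughout, and (A2) only where we say so.

\smallskip
\noindent{\bf (A1)} The private valuations $\theta_1,\dots,\theta_n$ are independent. They have a common distribution function $F$ and density $f$ on $\Theta=[\lo,\hi]$, where $0\le\lo<\hi$. In particular, $F$ is continuous and $F(\lo)=0$.

\smallskip
\noindent{\bf (A2)} The distribution is \emph{regular}: $F'=f>0$ on $\Theta$, and $v+F(v)/f(v)$ is non-decreasing.

\smallskip
\emph{Remark:} (A2) is the usual notion of regularity in procurement. It is also what \citet[Appendix~D]{zbl} use when they differentiate $F$, divide by $f$, and take $v+F(v)/f(v)$ to be increasing.

\begin{definition}
A \emph{direct mechanism} maps each vector of reports $\vec\psi\in\Theta^n$ to allocations $q_i(\vec\psi)\in\{0,1\}$ and payments $p_i(\vec\psi)\in\R$, for $1\le i\le n$.
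\end{definition}

Let $Q_i(v)\coloneqq\E\,q_i(v,\vec\theta_{-i})\in[0,1]$ and $P_i(v)\coloneqq\E\,p_i(v,\vec\theta_{-i})$ be the expected allocation and payment of $s_i$ when she reports $v$ and the others are truthful. As usual, these expectations and $\E\,p_i(\vec\theta)$ are assumed to exist and be finite. Given a budget $0<B\le n\hi$, a mechanism is \emph{feasible} if it has three properties.

\smallskip
\noindent{\bf (1) Incentive compatibility (IC):} $P_i(u)-uQ_i(u)\ge P_i(v)-uQ_i(v)$ for all $i$ and all $u,v\in\Theta$.

\noindent{\bf (2) Individual rationality (IR):} $P_i(u)-uQ_i(u)\ge0$ for all $i$ and all $u\in\Theta$.

\noindent{\bf (3) Budget feasibility (BF):} $\sum_i\E\,P_i(\theta_i)\le B$.

\section{Buying from one data owner}
Owner $s_i$ has a public privacy requirement $\varepsilon_i\ge0$, which is what her record is worth to the broker. Suppose that the broker values a unit of money at $\lambda\ge0$. Offering $s_i$ the price $t\in\Theta$ then yields the expected gain
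\[
G_i^\lambda(t)\coloneqq(\varepsilon_i-\lambda t)F(t).
\]
No mechanism gains more from her than the best such offer.

\begin{lemma}\label{lem:key}
For every IC and IR mechanism, every $i$ and every $\lambda\ge0$,
\[
\E\bigl[\varepsilon_iQ_i(\theta_i)-\lambda P_i(\theta_i)\bigr]\le\max_{t\in\Theta}G_i^\lambda(t).
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and call the maximum $M$. Note that $M\ge G^\lambda(\lo)=0$. For $u<v$, IC at $u$ and at $v$ reads
\begin{equation}\label{eq:ic}
u\bigl(Q(u)-Q(v)\bigr)\le P(u)-P(v)\le v\bigl(Q(u)-Q(v)\bigr).
\end{equation}
Hence $Q$ is non-increasing, and so is $P$ because $u\ge0$.

Choose $\lo=v_0<v_1<\dots<v_N=\hi$ with $F(v_k)=k/N$. Put $x_k=Q(v_k)$ and $y_k=P(v_k)$, append $x_{N+1}=y_{N+1}=0$, and let $g_k=\varepsilon x_k-\lambda y_k$. We have $y_k-y_{k+1}\ge v_k(x_k-x_{k+1})$, by \eqref{eq:ic} for $k<N$ and by IR for $k=N$. Therefore
\[
\frac kN\,(g_k-g_{k+1})\;\le\;F(v_k)(\varepsilon-\lambda v_k)(x_k-x_{k+1})\;\le\;M(x_k-x_{k+1}).
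\]
Summing over $k=1,\dots,N$ gives
\[
\frac{g_1+\dots+g_N}{N}\le Mx_1\le M.
\]
Each interval $(v_{k-1},v_k]$ has probability $1/N$, and on it monotonicity gives $\varepsilon Q-\lambda P\le g_k+\varepsilon(x_{k-1}-x_k)$. So $\E[\varepsilon Q(\theta)-\lambda P(\theta)]\le M+\varepsilon/N$. Let $N\to\infty$.
\end{proof}

\section{SingleMindedQuery (SMQ)}
The broker's problem, \emph{purchased privacy expectation maximisation}, is
\begin{equation}\label{eq:op}
\text{maximise}\quad\sum_{i=1}^n\varepsilon_i\,\E\,Q_i(\theta_i)\quad\text{subject to IC, IR and BF.}
\end{equation}
We call this objective the \emph{value} of a mechanism.

\begin{definition}
To \emph{offer} $s_i$ the price $t_i$ is to set $(q_i,p_i)=(1,t_i)$ if $\psi_i\le t_i$, and $(q_i,p_i)=(0,0)$ otherwise. The \emph{simple mechanism} with thresholds $\vec t\in\Theta^n$ offers each $s_i$ the fixed price $t_i$.
\end{definition}

\begin{lemma}\label{lem:offer}
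A mechanism that offers each owner a price not depending on her own report is IC and IR.
\end{lemma}

\begin{proof}
Fix the other reports. Every report gives $s_i$ utility $t_i-\theta_i$ or $0$, and the truth gives the larger of the two.
\end{proof}

The simple mechanism has value $V(\vec t)\coloneqq\sum_i\varepsilon_iF(t_i)$ and expected cost $C(\vec t)\coloneqq\sum_it_iF(t_i)$. Thus, for every $\lambda$,
\begin{equation}\label{eq:value}
V(\vec t)=\lambda C(\vec t)+\sum_iG_i^\lambda(t_i).
\end{equation}
SMQ finds its thresholds $\vec t\in\Theta^n$, together with numbers $\lambda,\mu_i,\gamma_i\ge0$, from the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\varepsilon_if(t_i)-\lambda\bigl(F(t_i)+t_if(t_i)\bigr)+\mu_i-\gamma_i&=0&&(1\le i\le n),\\
\mu_i(\lo-t_i)=\gamma_i(t_i-\hi)&=0&&(1\le i\le n),\\
C(\vec t)&=B.
\end{aligned}
\end{equation}
Its procurement mechanism $\Psi$ is shown in Alg.~\ref{alg}. The private query that SMQ then runs on the purchased records plays no part in \eqref{eq:op}.

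\begin{algorithm}[h]
\caption{The procurement mechanism $\Psi$ of \citet{zbl}}\label{alg}
\begin{algorithmic}
\STATE Take $\vec t$ from a solution of \eqref{eq:sys}.
\STATE Offer each owner $s_i$ the price $t_i$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
For $\lambda\ge0$, let $T(\lambda)$ be the set of $\vec t\in\Theta^n$ such that each $t_i$ maximises $G_i^\lambda$ on $\Theta$. A vector $\vec t$ is \emph{balanced} if $C(\vec t)=B$ and $\vec t\in T(\lambda)$ for some $\lambda\ge0$.
\end{definition}

The next two lemmas check that the first line of Alg.~\ref{alg} returns a balanced vector and can always be carried out. They use regularity only through the formula
\begin{equation}\label{eq:der}
(G_i^\lambda)'(t)=f(t)\Bigl[\varepsilon_i-\lambda\Bigl(t+\frac{F(t)}{f(t)}\Bigr)\Bigr],
\end{equation}
in which, by (A2), the first factor is positive and the bracket is non-increasing.

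\begin{lemma}\label{lem:sys}
Under (A2), $\vec t$ is part of a solution of \eqref{eq:sys} if and only if it is balanced.
\end{lemma}

\begin{proof}
Write $G=G_i^\lambda$. The first line of \eqref{eq:sys} is $G'(t_i)=\gamma_i-\mu_i$. So suitable $\mu_i,\gamma_i$ exist exactly when
\[
G'(t_i)\ge0\ \text{ if }t_i>\lo,\qquad\text{and}\qquad G'(t_i)\le0\ \text{ if }t_i<\hi.
\]
Every maximiser of $G$ satisfies these conditions. Conversely, by \eqref{eq:der} they give $G'\ge0$ to the left of $t_i$ and $G'\le0$ to its right, so $t_i$ is a maximiser.
\end{proof}

\begin{lemma}\label{lem:exist}
There are $\lambda\ge0$ and $\vec t^{\,-},\vec t^{\,+}\in T(\lambda)$ with $C(\vec t^{\,-})\le B\le C(\vec t^{\,+})$. Under (A2), a balanced vector exists.
\end{lemma}

\begin{proof}
Let $\Lambda^-$ be the set of $\lambda\ge0$ for which some $\vec t\in T(\lambda)$ has $C(\vec t)\le B$. Define $\Lambda^+$ likewise with $C(\vec t)\ge B$. Since $F$ is continuous and $\Theta^n$ is compact, these sets are closed and cover $[0,\infty)$. We have $0\in\Lambda^+$, because $(\hi,\dots,\hi)\in T(0)$. All large $\lambda$ lie in $\Lambda^-$, because for $\vec t\in T(\lambda)$ the inequalities $G_i^\lambda(t_i)\ge0$ give $\lambda C(\vec t)\le\sum_i\varepsilon_i$. As $[0,\infty)$ is connected, the two sets meet. This is the first claim.

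Under (A2), the maximisers of each $G_i^\lambda$ form an interval, by \eqref{eq:der}. The segment from $\vec t^{\,-}$ to $\vec t^{\,+}$ then lies in $T(\lambda)$, and $C$ takes the value $B$ on it.
\end{proof}

Part (b) below is the main theorem of \citet{zbl}.

\begin{theorem}\label{thm}
{\rm(a)} Every simple mechanism with balanced thresholds is an optimal solution of Problem~\eqref{eq:op}.

{\rm(b)} Under (A2), the system \eqref{eq:sys} has a solution, and $\Psi$ is optimal for Problem~\eqref{eq:op} whichever solution it takes.
\end{theorem}

\begin{proof}
Let $\vec t\in T(\lambda)$ and $C(\vec t)=B$. The simple mechanism is feasible by Lemma~\ref{lem:offer}. For any feasible mechanism, BF, Lemma~\ref{lem:key} and \eqref{eq:value} give, in turn,
\[
\sum_i\varepsilon_i\,\E\,Q_i(\theta_i)\;\le\;\lambda B+\sum_i\E\bigl[\varepsilon_iQ_i(\theta_i)-\lambda P_i(\theta_i)\bigr]\;\le\;\lambda B+\sum_iG_i^\lambda(t_i)\;=\;V(\vec t).
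\]
This proves (a). Part (b) follows by Lemmas~\ref{lem:sys} and~\ref{lem:exist}.
\end{proof}

\section{The regularity assumption}
The proof of Theorem~\ref{thm} is complete. This section explains why its hypothesis differs from the one printed in \citet{zbl}.

\begin{proposition}\label{prop:mhr}
There is an instance with a smooth positive density and an increasing hazard rate in which no simple mechanism is optimal for Problem~\eqref{eq:op}.
\end{proposition}

\begin{proof}
Take $n=2$, $\varepsilon_1=\varepsilon_2=1$, $\Theta=[0,3]$, $B=351/64$ and $F^{-1}(x)=5x-2x^2$ for $x\in[0,1]$. The density $f(v)=(25-8v)^{-1/2}$ is increasing, hence so is $f/(1-F)$. A price accepted with probability $x$ has expected cost
\[
xF^{-1}(x)=\frac{33x-9}{8}+2(1-x)\Bigl(x-\frac34\Bigr)^2.
\]
The last term is non-negative. So a simple mechanism with acceptance probabilities $x_1,x_2$ and cost at most $B$ has value $x_1+x_2\le(8B+18)/33=15/8$. Equality would require $x_1,x_2\in\{3/4,1\}$, and no such pair sums to $15/8$.

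Now offer $s_1$ the price $3$. Offer $s_2$ the price $3$ if $\psi_1\le2$, and $21/8$ otherwise. This direct mechanism is IC and IR by Lemma~\ref{lem:offer}. Since $F(2)=1/2$ and $F(21/8)=3/4$, its expected cost is $3+\frac12\bigl(3+\frac{63}{32}\bigr)=B$ and its value is $1+\frac12\bigl(1+\frac34\bigr)=15/8$.
\end{proof}

\emph{Remark:} Positivity of $f$ cannot simply be dropped from Theorem~\ref{thm}(b) either, because \eqref{eq:sys} may then have spurious solutions. Take $F(v)=v^2$ on $[0,1]$, $n=2$ and $\varepsilon_1=\varepsilon_2=B=1$. The vector $(0,1)$ solves \eqref{eq:sys} with $\lambda=2/3$ and $\mu_i=\gamma_i=0$, and has value $1$. The vector $(2^{-1/3},2^{-1/3})$ has the same cost and value $2^{1/3}$.

\smallskip
The thresholds of $\Psi$ always satisfy $C(\vec t)=B$. The next proposition therefore tells us, for any density, exactly when $\Psi$ is optimal. Its proof is in Appendix~A.

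\begin{proposition}\label{prop:exact}
Assume only (A1), and let $C(\vec t)=B$. If $n\ge2$, the simple mechanism with thresholds $\vec t$ is optimal if and only if $\vec t$ is balanced. If $n=1$, it is always optimal.
\end{proposition}

\section{Conclusion}
The optimality of SMQ follows from one telescoping sum per data owner and one multiplier for the budget. Regularity has no role in the comparison with other mechanisms. It serves only to ensure that the first-order system has a solution and that its solutions are global maximisers. The proof of Theorem~\ref{thm} treats the owners separately and uses only $0\le Q_i\le1$ about the range of the allocation. It therefore applies unchanged when each owner has her own distribution on $\Theta$, and when the competing mechanisms are randomised.

\appendix
\bigskip
\noindent{\bf Appendix A.}

\medskip
\noindent{\bf Proposition~\ref{prop:exact}.} Assume only (A1), and let $C(\vec t)=B$. If $n\ge2$, the simple mechanism with thresholds $\vec t$ is optimal if and only if $\vec t$ is balanced. If $n=1$, it is always optimal.

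\begin{proof}
Let $n\ge2$. Sufficiency is Theorem~\ref{thm}(a). For necessity we use a lottery over two prices, the usual device for irregular distributions \citep{br,bh}, with another owner's report serving as the coin.

Take $\lambda,\vec t^{\,-},\vec t^{\,+}$ from Lemma~\ref{lem:exist}, and choose $\alpha\in[0,1]$ with $\alpha C(\vec t^{\,+})+(1-\alpha)C(\vec t^{\,-})=B$. Offer $s_i$ the price $t_i^+$ if $F(\psi_{i+1})\le\alpha$, and $t_i^-$ otherwise, where $\psi_{n+1}\coloneqq\psi_1$. This mechanism is IC and IR by Lemma~\ref{lem:offer}. Each $F(\theta_j)$ is uniform on $[0,1]$, so the expected cost is $B$. By \eqref{eq:value}, the value is
\[
\alpha V(\vec t^{\,+})+(1-\alpha)V(\vec t^{\,-})=\lambda B+\sum_i\max_{\Theta}G_i^\lambda.
\]
This exceeds $V(\vec t)=\lambda B+\sum_iG_i^\lambda(t_i)$ unless $\vec t\in T(\lambda)$. Hence an optimal $\vec t$ is balanced.

Let $n=1$, so that $Q_1=q_1$ takes only the values $0$ and $1$. Note that $F(t_1)>0$, since $B>0$. Suppose a feasible mechanism has $Q_1(v)=1$ for some $v>t_1$. By \eqref{eq:ic} and IR, $P_1\ge P_1(v)\ge v$ on $[\lo,v]$, and $P_1\ge0$ everywhere. The expected cost is then at least $vF(v)>t_1F(t_1)=B$, a contradiction. So $Q_1$ vanishes above $t_1$, and the value is at most $\varepsilon_1F(t_1)=V(\vec t)$.
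\end{proof}

\end{document}
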